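# Identification of Product-Form Plumes With Unknown Decay Using Networks of Unsurveyed, Uncalibrated Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract -** We consider planar plumes whose intensity is the product of an injection term and a distance decay term. The sensors have unknown locations, and the mean reading of each is an unknown smooth increasing function of the intensity. The decay law is unknown, as are the origin and strength of every plume. We ask whether mean readings alone determine the locations and origins up to a similarity, when competing explanations may use a different smooth law at each sensor. For analytic laws we determine exactly when this is possible. If the law is Gaussian or has the form $(c+r^2)^{-p}$, no number of sensors suffices. For every other law, including the exponential, almost every layout of eleven sensors suffices. Almost every layout of four suffices if the law satisfies no algebraic differential equation of a certain bounded order and degree, and four is optimal. We also present a training method that uses only unlabeled plumes and allows bounded errors that are independent over time and arbitrarily correlated across sensors. For the same non-exceptional laws, almost every layout of twelve sensors, and a compact class of smooth models that distinguish plumes, it attains precision $\gamma$ from about $\gamma^{-2-\epsilon}$ readings of each of $\gamma^{-\epsilon}$ steady plumes.

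**Keywords:** Sensor network, plume identification, self-calibration, training, sample size.

## 1 Introduction

Networks of inexpensive sensors are used to locate chemical leaks, radioactive sources and other emitters. Their readings are converted into a source location with three kinds of prior knowledge: a survey of the sensor locations, a calibration of each sensor, and a law for the decay of intensity with distance. Each is costly to obtain and can go out of date.

Rao [1] studied plumes of intensity $A(t)e^{-r}$, observed by sensors with correlated errors of unknown distributions. Ratios of intensities cancel $A(t)$, and difference triangulation then finds the origin. Since releasing plumes of known origin is dangerous, he proposed training the sensors in a laboratory, at intensities computed from the plume equation. This uses all three kinds of knowledge. We ask whether the plumes that occur anyway, with unknown origins and strengths, can supply all three.

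Parts of this question have been answered. For exponential decay and linear sensors, it is the problem of locating microphones and sound sources together from arrival times [2, 3, 4]. Blind calibration recovers sensor gains [5], and also nonlinear responses [6], when the signals lie in a linear subspace, but it does not recover locations. Rank-based gas source localization [7] avoids calibration but uses known positions and a dispersion model.

The closest uniqueness results that we know concern ordinal unfolding [8], which recovers two families of points from distance rankings as both families become infinite. Our readings give no such rankings. Two sensors cannot be compared because their responses differ, and two plumes cannot be compared because their strengths differ.

We treat locations, responses, strengths and the decay law as simultaneously unknown. For smooth responses, analytic laws and almost every layout, we prove the following:

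(i) Eleven sensors determine all these quantities, up to a similarity of the plane and a change of intensity scale, unless the law is Gaussian or $(c+r^2)^{-p}$. For these two families no network does so.

(ii) Four sensors suffice for laws that satisfy no algebraic differential equation of a certain bounded complexity. Three do not suffice for any law.

(iii) With twelve sensors and the sampling and compactness assumptions of Section 3, the number of readings needed per plume is nearly that needed by a fully known network.

Thus the Gaussian and inverse-square models are among the only ones that fail, and any exponential absorption repairs the inverse-square model.

The proof of (i) eliminates the unknown functions by keeping only the shapes of level curves. A related idea removes unknown lens distortion in computer vision [9]. Lemma 4 is a dimension count of the kind used by Sontag [10]. The proof of (ii) adapts two devices from web geometry [11]: the independence of powers of covectors, and the action of a differential operator on a space of functional relations.

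Section 2 gives the model and proves (i). Section 3 treats random errors, and Section 4 treats four sensors.

## 2 Blind Triangulation

### 2.1 Plume and Sensor Model

A plume with origin $s\in\mathbb R^2$ has intensity $A(t)g(r)$ at distance $r$. At a given time it is described by $\theta=(a,s)$, where $a=\ln A(t)$. The *decay law* $g$ is smooth ($C^\infty$) and positive on $(0,\infty)$, with $g'<0$. Constant factors in $g$ are ignored. We write
$$q=r^2/2,\qquad \ln g(r)=L(q),\qquad \mu=L'(q)<0 .$$
Primes on $\mu$ denote derivatives in $q$.

The sensors have distinct locations $S_1,\dots,S_n$, called the *layout*. For $s$ different from these points, put
$$v_i=s-S_i,\qquad q_i=|v_i|^2/2,\qquad u_i=a+L(q_i).$$
The reading of sensor $i$ has mean $\phi_i(u_i)$, where the *response* $\phi_i:\mathbb R\to\mathbb R$ is smooth with $\phi_i'>0$. This allows bias, saturation and binary readings. The vector of mean readings is
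$$V(\theta)=(\phi_1(u_1),\dots,\phi_n(u_n)).$$
A factor $e^{w\cdot(S_i-s)}$ due to a constant wind can be absorbed into $a$ and $\phi_i$.

A *candidate* network has distinct locations $\tilde S_i$, responses $\tilde\phi_i$, and a decay law $\tilde g_i$ for each sensor. Tildes denote its quantities. It *explains* $\theta$ by $\tilde\theta=(\tilde a,\tilde s)$ if $\tilde V(\tilde\theta)=V(\theta)$. We put $\psi_i=\tilde\phi_i^{-1}\circ\phi_i$ where this is defined.

We call the true network *self-calibrating* if, for every candidate that explains a set of plumes of positive measure, there is a similarity $F$ of the plane such that:

- $\tilde S_i=F(S_i)$ for all $i$; and
- for almost every $\theta$, every explanation of $\theta$ has $\tilde s=F(s)$.

The plumes may come from an arbitrarily small region.

**Theorem 1**

(a) *Suppose $(1/\mu)''\ne0$ almost everywhere and $n\ge11$. For almost every layout, the network is self-calibrating for all responses.*

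(b) *If $g(r)=e^{-\beta r^2}$ or $g(r)=(c+r^2)^{-p}$, where $\beta,p>0$ and $c\ge0$, then no network is self-calibrating.*

We call the laws in (b) *exceptional*. They are exactly the decay laws for which $1/\mu$ is affine in $q$. Hence every analytic law falls under (a) or (b). Part (a) covers $e^{-r}$, the attenuated law $e^{-\beta r}/r^p$, and the steady diffusion law $K_0(\beta r)$.

Once the geometry is known, the other unknowns follow.

**Proposition 2** *Let a network with $n\ge2$ be self-calibrating, and let a candidate explain every plume of an open box. Let $\lambda$ be the scale factor of $F$. There are constants $\kappa>0$, $c_0$ and $c_i$ such that, on the ranges visited by these plumes,*
$$\tilde L_i(\lambda^2q)=\kappa L(q)+c_i,\qquad \psi_i(u)=\kappa u+c_0+c_i .$$
*Almost every plume in the box has the unique explanation $(\kappa a+c_0,F(s))$.*

**Proof** The function $\tilde a=\psi_i(u_i)-\tilde L_i(\lambda^2q_i)$ is independent of $i$ almost everywhere, and hence everywhere. Differentiating in $a$ shows that all $\psi_i'(u_i)$ are equal. Since $du_1$ and $du_2$ are independent off the line $S_1S_2$, their common value is a constant $\kappa$. Then $\tilde a-\kappa a$ is a function of $q_1$ alone and also of $q_2$ alone, so it is constant. □

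### 2.2 The Level-Curve Equation

A smooth function is *flat* at a point if its Taylor series there is zero. At any other point its zero set has density zero. The Lebesgue density theorem therefore gives:

**(D)** *A smooth function that vanishes almost everywhere on a measurable set is flat at almost every point of that set.*

By Fubini's theorem, a property that holds for almost all $(v_1,\dots,v_n)$ holds, for almost every layout, at almost every $s$. One such property is that any three of the covectors
$$du_i=da+\mu(q_i)\,v_i\cdot ds$$
are independent. Indeed, dependence means that three points $\mu(q_i)v_i$ are collinear. The map $v\mapsto\mu v$ sends each circle about $0$ bijectively to a circle, so the preimage of a line is null.

Fix a layout with this property and with no three sensors collinear, and fix a candidate. Let $W,\tilde W$ be the first three components of $V,\tilde V$. The critical values of $\tilde W$ form a null set by Sard's theorem, and so does their preimage under $W$.

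Cover the regular points of each map by countably many open sets on which it is a diffeomorphism. This gives countably many local diffeomorphisms $\Psi=\tilde W^{-1}\circ W$. For almost every $\theta$, every explanation of $\theta$ equals $\Psi(\theta)$ for one of them.

Fix $\Psi$, and use it to regard the candidate's quantities as functions of $\theta$. Let $E_\Psi=\{\tilde V\circ\Psi=V\}$. By (D), at almost every $\theta\in E_\Psi$ we have the identities of Taylor series
$$\tilde u_i=\psi_i(u_i),\qquad i=1,\dots,n. \tag{1}$$
To prove self-calibration, it suffices to find at almost every such $\theta$ a similarity with
$$F(s)=\tilde s,\qquad F(S_i)=\tilde S_i\quad\text{for all }i. \tag{2}$$
Three sensors determine $F$, so it cannot depend on $\theta$ or $\Psi$.

Let $\Sigma$ be the surface through $\theta$ on which $\tilde a$ is constant. The coordinate $\tilde s$ gives it a Euclidean metric. In any coordinates on $\Sigma$, let $G$ be the inverse of the metric matrix. Let $U$ be the restriction of $u_i$ to $\Sigma$, with vector of partial derivatives $P$ and Hessian $H$.

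By (1), $U$ has the Taylor series of a function of $|\tilde s-\tilde S_i|$. So does its squared gradient $P\cdot GP$. Their differentials are therefore parallel. With $x\wedge y=x_1y_2-x_2y_1$, this says that at $\theta$
$$HGP\wedge P+C(P)=0, \tag{3}$$
where $C$ is the cubic form
$$C(P)=\tfrac12\big[(P\cdot\partial_1G\,P)P_2-(P\cdot\partial_2G\,P)P_1\big].$$
The candidate's location, law and response for sensor $i$ have all disappeared from (3).

*Case 1: $\partial\tilde a/\partial a\ne0$.* Write $\Sigma$ as $a=h(s)$, use $s$ as coordinate, and put $b=\nabla h$. For $v=v_i$,
$$P=b+\mu v,\qquad H=\nabla^2h+\mu I+\mu'vv^{T}.$$
Divide $G$ by a constant so that $\det G=1$ at $\theta$. Subtracting a multiple of $G^{-1}$ from $\nabla^2h$ does not affect (3), so we may replace $\nabla^2h$ by a symmetric traceless matrix $K$. Then (3) reads $\mathcal E_y(v_i)=0$, where
$$\mathcal E_y(v)=\mu'(v\cdot GP)(v\wedge b)+\mu\,GP\wedge P+KGP\wedge P+C(P). \tag{4}$$
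The parameter $y=(b,G,K,C)$ is the same for all sensors. It lies in a manifold of dimension $2+2+2+4=10$. The true network corresponds to $y_0=(0,I,0,0)$.

*Case 2: $\partial\tilde a/\partial a=0$.* By (D), we may assume that this derivative is flat at $\theta$. Then $\Sigma$ agrees to all orders with a cylinder over a plane curve, with unit tangent $e$ and curvature $k$. Use arc length and $a$ as coordinates, and normalize $G_{11}=1$. Then $P=(\mu\,v\cdot e,1)$, and (3) reads $\mathcal E_y(v_i)=0$, where
$$\mathcal E_y(v)=\big(\mu+\mu'(v\cdot e)^2+k\mu\,v\cdot e^\perp\big)\big(\mu\,v\cdot e+G_{12}\big)+C(\mu\,v\cdot e,1). \tag{5}$$
Here $y=(e,k,G_{12},C)$ lies in a manifold of dimension 7.

**Lemma 3** *Suppose $\mathcal E_y$ is flat at a point $v\neq0$ where $(1/\mu)''\ne0$. Then Case 1 holds and $y=y_0$.*

**Proof** Write $v=r\omega$ with $\omega=(\cos\alpha,\sin\alpha)$, and let $[\cdot]_j$ denote the $j$th Fourier coefficient in $\alpha$. The function $\mathcal E_y$ is a trigonometric polynomial of degree at most 3. Its coefficients are linear combinations of its $\alpha$-derivatives at the given angle, so they are flat in $r$ at the given radius.

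At that radius $\mu'/\mu^2=-(1/\mu)'$ has nonzero derivative. Hence, for constants $A$ and $B$,
$$A\mu'+B\mu^2\text{ is flat only if }A=B=0. \tag{6}$$
In both cases $[\mathcal E_y]_3=r^3\mu\,(A\mu'+B\mu^2)$ for some constants $A,B$. In Case 2, $A=[(\omega\cdot e)^3]_3\ne0$, contradicting (6). In Case 1,
$$A=[\omega\cdot G\omega]_2\,[\omega\wedge b]_1,\qquad B=[C(\omega)]_3 .$$
Since $B=0$, we have $C(P)=|P|^2(z\cdot P)$ for some vector $z$.

Suppose $b\ne0$. Then $A=0$ forces $G=I$, and (4) becomes
$$\mu'(v\cdot b+\mu r^2)(v\wedge b)+KP\wedge P+(|b|^2+2\mu\,b\cdot v+\mu^2r^2)(z\cdot P).$$
Its second Fourier coefficient is $r^2(A_2\mu'+B_2\mu^2)$, with $B_2$ constant and
$$A_2=[\omega\cdot b]_1[\omega\wedge b]_1\ne0 .$$
This contradicts (6).

Thus $b=0$, and
$$\mathcal E_y=r^2\mu^2\,(\mu\,G\omega\wedge\omega+KG\omega\wedge\omega)+r^3\mu^3C(\omega).$$
The part that is odd in $\omega$ gives $C=0$. Since $\mu'$ is not flat, the even part gives $G\omega\wedge\omega=KG\omega\wedge\omega=0$ for all $\omega$. Hence $G=I$ and $K=0$. □

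**Lemma 4** *Let $Y$ be a manifold of dimension $D$. Let $f(y,x)$ be smooth on an open subset of $Y\times\mathbb R^2$, with $f(y,\cdot)$ nowhere flat. If $n>D$, then for almost all $(x_1,\dots,x_n)$ no $y$ satisfies $f(y,x_i)=0$ for all $i$.*

**Proof** At each zero $x_i$, choose a partial derivative of $f$ in $x$, possibly of order zero, that vanishes there and has nonzero $x$-gradient. For each of the countably many choices, these conditions define a manifold of dimension $D+n<2n$ in $Y\times\mathbb R^{2n}$. Its projection to $\mathbb R^{2n}$ is null. □

### 2.3 Proof of Theorem 1

(a) By Lemma 3, Lemma 4 applies to (4) with $y\ne y_0$ and to (5), on the open set of full measure where $(1/\mu)''\ne0$. So, for almost every layout, at almost every $\theta\in E_\Psi$, Case 1 holds and $y=y_0$.

Near such a point, $b$ and $G$ are smooth functions of $\theta$, each computed from the surface through $\theta$. By (D), we may assume that $b$ and the traceless part of $G$ are flat. Hence $\nabla^2h=0$, and $\partial_jG=\xi_jI$ for some vector $\xi$. Now $C(P)=\frac12|P|^2\,\xi\wedge P$, so $C=0$ gives $\xi=0$.

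Consider the map $f(s)=\tilde s(h(s),s)$. The matrix $(\partial_if\cdot\partial_jf)$ is a multiple of the identity at our point, and its first derivatives vanish there. The identity
$$2\,\partial_i\partial_jf\cdot\partial_kf=\partial_i(\partial_jf\cdot\partial_kf)+\partial_j(\partial_if\cdot\partial_kf)-\partial_k(\partial_if\cdot\partial_jf)$$
shows that the second derivatives of $f$ vanish. Thus $f$ agrees to second order with a similarity $F$.

Since $h$ is constant to second order, the level curve of $U$ through $s$ has center of curvature $S_i$. By (1), its image under $f$ has center of curvature $\tilde S_i$. This proves (2).

(b) For the Gaussian law, take an invertible matrix $B$ that is not a similarity, and set
$$\tilde S_i=BS_i,\qquad \tilde s=B^{-T}s,\qquad \tilde a=a-\beta|s|^2+\beta|\tilde s|^2 .$$
With the same law, $\tilde u_i-u_i$ is a constant, which the response absorbs.

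For $(c+r^2)^{-p}$, place the coordinate origin off the sensors and off all lines through two sensors. Put $d_i=c+|S_i|^2$ and $\tilde s=s/|s|^2$. Then
$$c+|s-S_i|^2=d_i|s|^2\big(c/d_i^2+|\tilde s-S_i/d_i|^2\big).$$
Take $\tilde S_i=S_i/d_i$, $\tilde g_i(r)=(c/d_i^2+r^2)^{-p}$ and $\tilde a=a-2p\ln|s|$. Again $\tilde u_i-u_i$ is constant.

In both cases $s\mapsto\tilde s$ agrees with any similarity only on a null set. □

For Gaussian and pure power laws, the false explanation uses the true law. For $c>0$ it uses a different constant at each sensor, which corresponds to a power law with unknown sensor heights.

## 3 Sensor Network Training

We now allow random errors. Let $\Theta\subset\mathbb R^3$ be a compact box of plumes, with nonempty interior, whose origins avoid the sensors. The network encounters $l$ unlabeled plumes $\theta_j=(a_j,s_j)$, drawn independently from a density on $\Theta$ that is at least $p_0>0$.

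Each plume stays steady, as in the constant injection phase of [1], while $m$ reading vectors are collected. Given the plumes, these vectors are independent, take values in $[0,1]^n$, and have mean $V(\theta_j)$. Their distributions are otherwise arbitrary. In particular, the sensors may be correlated in any way.

We fit from a class $\mathcal C$ of candidates that contains the true network and satisfies two conditions:

- $\mathcal C$ is compact under convergence of the locations and $C^\infty$ convergence of the laws and responses on compact sets.
- For each member, the origins in $\Theta$ avoid its sensors, and $\tilde V$ is an injective immersion on $\Theta$.

The second condition says that each candidate could distinguish the plumes if it were known. The class need not be finite-dimensional.

### 3.1 Training Procedure

(i) Average the readings of plume $j$ to obtain $\bar M_j$.

(ii) Choose a candidate in $\mathcal C$ and plumes $\tilde\theta_j\in\Theta$ that minimize $\max_j\|\tilde V(\tilde\theta_j)-\bar M_j\|_\infty$.

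(iii) Report the locations $\tilde S_i$ and the origins $\tilde s_j$.

### 3.2 Performance Analysis

**Theorem 5** *Let $g$ be analytic and not exceptional, and let $n\ge12$. For almost every layout, under the assumptions above, the following holds. For each $\epsilon>0$ there is a constant $\Lambda$ such that, if $\gamma,\delta\in(0,1)$ and*
$$l\ge\Lambda\gamma^{-\epsilon}\ln(2/\delta),\qquad m\ge\Lambda\gamma^{-2-\epsilon}\ln(4nl/\delta),$$
*then with probability at least $1-\delta$ one similarity carries every $\tilde S_i$ to within $\gamma$ of $S_i$ and every $\tilde s_j$ to within $\gamma$ of $s_j$. The constant depends only on $\epsilon$, $p_0$, $\Theta$, $\mathcal C$, and the true layout, law and mean responses.*

Even a known network needs $m$ of order $\gamma^{-2}$ if its readings are independent binary variables, since moving the origin by $O(\gamma)$ changes their means by $O(\gamma)$.

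**Proof** We use two standard inequalities on the box $\Theta$. If every point is within a sufficiently small distance $\rho$ of some $\theta_j$, then local polynomial reproduction [12, Chapter 3] gives
$$\|f\|_{C^0}\le\Lambda_k\big(\max_j|f(\theta_j)|+\rho^k\|f\|_{C^k}\big). \tag{7}$$
The interpolation inequality for derivatives is
$$\|f\|_{C^j}\le\Lambda_k\|f\|_{C^0}^{1-j/k}\|f\|_{C^k}^{j/k},\qquad j<k. \tag{8}$$

By Hoeffding's inequality, with probability at least $1-\delta/2$, every $\bar M_j$ is within
$$\eta=\sqrt{\ln(4nl/\delta)/(2m)}$$
of $V(\theta_j)$ in the maximum norm. The fit then satisfies $\|\tilde V(\tilde\theta_j)-V(\theta_j)\|_\infty\le2\eta$.

Fix $k$ and put $\tau=\eta+\rho^k$. Call a quantity *small* if it is $O(\tau^{\sigma})$ for every $\sigma<1$, uniformly over these fits. By (8), a small function that is bounded in every $C^j$ has small derivatives.

By compactness, the maps $\tilde V$ embed a common neighborhood of $\Theta$. Their images have tubular neighborhoods of uniform width. So, for $\tau$ near zero, we can define $\Psi(\theta)$ as the parameter of the candidate reading nearest to $V(\theta)$. This map is uniformly bounded in every $C^j$, and $\Psi(\theta_j)=\tilde\theta_j+O(\eta)$. By (7) and (8), the residual $\tilde V\circ\Psi-V$ and its derivatives are small.

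Along any sequence with $\tau\to0$, a subsequence of the candidates and of the maps $\Psi$ converges smoothly to an exact explanation of $\Theta$. By Theorem 1 and Proposition 2, the limit map is $(\kappa a+c_0,F(s))$. Hence, for $\tau$ near zero, $d\Psi$ has a uniformly bounded inverse and Case 1 applies throughout $\Theta$. Moreover, $y(\theta)\to y_0$ uniformly. The derivation of (4) now shows that each $\mathcal E_{y(\theta)}(v_i)$ is small.

The differential of (4) at $y_0$, in a direction $\dot y$ with $\dot G$ and $\dot K$ symmetric and traceless, is
$$r^3\mu\big(\mu'\,\omega\wedge\dot b+\mu^2\dot C(\omega)\big)+r^2\mu^2\big(\mu\,\dot G\omega\wedge\omega+\dot K\omega\wedge\omega\big).$$
Separating the odd and even parts as in Lemma 3 shows that this vanishes identically only for $\dot y=0$. For $\dot y\ne0$ it is nowhere flat, by analyticity.

Apply Lemma 4, with the sensor location as variable, to the 11-dimensional family of pairs $(s,\dot y)$ with $|\dot y|=1$. For almost every layout, the map $y\mapsto(\mathcal E_y(v_i))_i$ then has injective differential at $y_0$, for every $s$ off the sensors. By compactness of $\Theta$,
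$$|y-y_0|=O\big(\max_i|\mathcal E_y(v_i)|\big)$$
uniformly near $y_0$. Thus $y(\theta)-y_0$ is small, and so are its derivatives.

We now repeat the argument of Section 2.3 at each $\theta$. The quantities $\nabla h$, $\nabla^2h$ and $\xi$ are small. So the derivatives of $f$ up to order two differ by small amounts from those of a similarity $F_\theta$, with $F_\theta(s)=f(s)$ and with scale bounded above and below. The radii $|v_i|$ are also bounded above and below, so comparing centers of curvature shows that $F_\theta(S_i)-\tilde S_i$ is small.

Since three sensors are not collinear, all the $F_\theta$ differ by small amounts. The inverse of any one of them therefore aligns all reported locations and origins with small error.

It remains to ensure $\tau\le c\gamma^{1+\epsilon/2}$ for a suitable constant $c$. The bound on $m$ controls $\eta$. A union bound over cubes shows that $O(\rho^{-3}\ln(2/(\rho\delta)))$ plumes come within $\rho$ of every point of $\Theta$, with probability at least $1-\delta/2$. For $k$ large enough, the stated bound on $l$ therefore controls $\rho^k$. □

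## 4 Four-Sensor Networks

For typical decay laws we can determine the exact number of sensors.

**Theorem 6** *There is an absolute constant $N$ with the following property. Suppose $g$ is analytic and no nonzero polynomial of degree at most $N$ in $r,\mu,\mu',\dots,\mu^{(N)}$ vanishes identically. Then almost every layout of $n\ge4$ sensors is self-calibrating for all responses. For every law, almost every layout of three sensors fails to be self-calibrating.*

To see that the hypothesis is typical, take any analytic $g$. The hypothesis holds for $g(r)e^{-R(r^2)}$ for almost every polynomial $R$ with positive coefficients and a fixed, sufficiently high degree. Indeed, it follows from the nonvanishing of a determinant of monomials evaluated at finitely many radii. By Hermite interpolation, this determinant is a nonzero polynomial in the coefficients of $R$ when the radii are suitably chosen.

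We first prove a lemma about circles.

**Lemma 7** *For almost every layout of four sensors, and at any $s$ where the $v_i$ are pairwise independent, every identity of formal Taylor series $\sum_if_i(q_i)=0$ has all $f_i$ affine.*

**Proof** Powers $\xi^k$ of $j$ pairwise non-proportional covectors are independent when $k\ge j-1$. By considering the terms of lowest degree, we see that a relation is determined by the terms of degree at most two in the $f_i$. So the complex relations form a finite-dimensional space.

The Laplacian acts on this space by $\Delta f=2qf''+2f'$. Each $f_i$ is therefore annihilated by a nonzero polynomial in $\Delta$, so it converges and extends analytically to $q>0$. The relation then holds in the whole plane off the sensors. It shows that each term is smooth at its own center.

Suppose a relation is an eigenvector with eigenvalue $\zeta^2\ne0$. Its terms are smooth radial eigenfunctions, so they have the form
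$$c_i\int_{|\omega|=1}e^{\zeta\,\omega\cdot(s-S_i)}\,d\omega .$$
Differentiating at $s=0$ shows that all moments of $\sum_ic_ie^{-\zeta\omega\cdot S_i}$ vanish. This function is therefore zero on the unit circle. Identifying the plane with $\mathbb C$ and continuing analytically gives
$$\sum_ic_i\exp\big(-\zeta(\omega\bar S_i+S_i/\omega)/2\big)=0\qquad(\omega\ne0).$$
Along a generic ray the terms have distinct exponential growth rates. Hence all $c_i=0$, a contradiction.

So $\Delta$ is nilpotent on the relations, and each $f_i$, being smooth at its center, is a polynomial. If some degree exceeds one, applying $\Delta$ repeatedly gives a real relation of maximum degree two. Applying $\partial_{\bar s}^2$ to it gives $\sum_ic_i(s-S_i)^2=0$, with real $c_i$ not all zero. Thus
$$\sum_ic_i=\sum_ic_iS_i=\sum_ic_iS_i^2=0 .$$
These equations have only the zero real solution when the $S_i$ are the fourth roots of unity, and hence for almost every layout. □

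**Proof of Theorem 6** With three sensors, $V$ is a local diffeomorphism at some plume. A slightly deformed, dissimilar layout then explains an open set of plumes. This proves the last assertion.

For the first assertion it suffices to take $n=4$, since we can apply that case to sensors $1,2,3,j$ for each $j$. We prove (2) in three steps.

*Step 1: the circles correspond.* Fix an order $J$. Treat as independent variables the vectors $v_i,\tilde v_i$ and the derivatives of orders $1,\dots,J$ of $\Psi$, of $L$ at $q_i$, of $\tilde L_i$ at $\tilde q_i$, and of $\psi_i$ at $u_i$. The terms of degrees $1,\dots,J$ in (1) give polynomial equations in these variables. Let $Z_J$ be the semialgebraic set of solutions for which:

- $d\Psi$ is invertible, all $\psi_i'\ne0$, and any three $du_i$ are independent;
- the $v_i$ are pairwise independent, and so are the $\tilde v_i$;
- at most three pairs $(i,j)$ have $dq_i$ parallel to $d\tilde q_j$.

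Each $du_i$ has a nonzero $da$ component in the true coordinates and a nonzero $d\tilde a$ component in the candidate's coordinates. So it is parallel to no $dq_j$ or $d\tilde q_j$. The twelve covectors $du_i,dq_i,d\tilde q_i$ thus have at least nine directions.

Given the variables of lower order, those of order $k\ge2$ satisfy a linear system. After rescaling the unknowns, its homogeneous part is
$$D\tilde u_i\,\Psi_k=x_i(du_i)^k+y_i(dq_i)^k+z_i(d\tilde q_i)^k,\qquad i=1,\dots,4 .$$
Here $\Psi_k$ is the part of $\Psi$ of degree $k$, and $D$ is the differential in $\tilde\theta$.

Three of these equations determine $\Psi_k$. The linear dependence among the four $D\tilde u_i$ has all coefficients nonzero, so eliminating $\Psi_k$ leaves one relation among the twelve powers. For $k\ge11$ these powers span a space of dimension at least nine. The solution space therefore has dimension at most three, and
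$$\dim Z_J\le\dim Z_{10}+3(J-10).$$

The true network contributes $8+4J$ variables. For large $J$, the projection of $Z_J$ to these variables has positive codimension, so it lies in the zero set of a nonzero polynomial $\Pi$. Fix such a $J$ and take $N=\max(J,\deg\Pi)$.

Substitute the actual derivatives of $L$ into $\Pi$. We claim that the resulting analytic function of $(v_1,\dots,v_4)$ is not identically zero. Fix directions of the $v_i$ for which $\Pi$ remains a nonzero polynomial in the radii and derivatives. By hypothesis, the monomials that occur for one sensor are independent functions of its radius. Their products in four separate radii are also independent, which proves the claim.

So, for almost every layout, almost every $\theta\in E_\Psi$ gives a solution outside $Z_J$. The first two conditions defining $Z_J$ hold almost everywhere, so the third must fail. Hence there is a permutation $\pi$ with $d\tilde q_j\wedge dq_{\pi(j)}=0$ for all $j$. Applying (D) for each $\pi$, we obtain at almost every such point the Taylor series identities
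$$\tilde q_j=f_j(q_{\pi(j)}),\qquad f_j'\ne0 .$$

*Step 2: the correspondence is a similarity.* Four planar points are affinely dependent, so a nontrivial combination $\sum_j\lambda_j\tilde q_j$ is constant. By Lemma 7, each $\lambda_jf_j$ is affine. No $\lambda_j$ is zero, since $1$ and any three of the $q_i$ are independent. Thus all $f_j$ are affine.

The functions $1,\tilde q_1,\dots,\tilde q_4$ consequently span the four-dimensional space $\mathcal V$ generated by $1$, the coordinates of $s$, and $|s|^2$. They lie in the corresponding space for $\tilde s$, so the two spaces coincide. In particular, the coordinates of $\tilde s$ and $|\tilde s|^2$ belong to $\mathcal V$.

Comparing terms of degree four shows that $\tilde s$ is affine in $s$. Comparing terms of degree two then shows that $\tilde s=F(s)$ for a similarity $F$. Since $f_j$ is affine, $F(S_{\pi(j)})=\tilde S_j$.

*Step 3: the labels agree.* Differentiating (1) in $a$ shows, as in Proposition 2, that all $\psi_j$ are affine with the same slope $\kappa>0$. Thus the series $\kappa L(q_j)-\tilde L_j(\tilde q_j)$ differ from one another by constants.

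Suppose $\pi(i)\ne i$. Choose $j\ne i$ with $\pi(j)\ne i$, and subtract series $j$ from series $i$. This gives a relation whose only term in $q_i$ is $\kappa L(q_i)$. By Lemma 7 and analyticity, $\mu'\equiv0$, contrary to the hypothesis. Hence $\pi$ is the identity, and (2) follows. □

## 5 Conclusions

For analytic product-form plumes and almost every layout, unlabeled field data can replace the survey, the calibration of mean responses, and knowledge of the decay law. The only exceptions are the Gaussian law and the laws $(c+r^2)^{-p}$. Eleven sensors suffice for every other law, and four is the exact number for typical laws. Surveying three non-collinear sensors removes the remaining similarity.

Several questions remain open. The exponential law satisfies $r\mu=-1$, so Theorem 6 does not cover it, and its exact sensor count lies between four and eleven. The constant in Theorem 5 is not explicit, and we have not shown that the fit can be computed efficiently. It would also be useful to treat plumes that are read only once, and winds that change from one plume to the next.
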